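# Fast Convergence of the EM Algorithm for Mixture of Experts Certifies the True Solution

Claude

*Autonomous unpublished manuscript*

The expectation-maximization (EM) algorithm for mixture of experts (ME) is known to converge almost superlinearly near the true solution when the experts overlap little. The algorithm has other fixed points, however, and this result does not tell a user which one has been reached. In this letter, we prove a global converse. Let the data come from an arbitrary ME model with at most $K$ experts and a log-concave input density, and fit $K$ experts with all parameters free. Then any fixed point of the large-sample EM algorithm whose convergence rate is below a threshold is exactly the true solution. The threshold depends only on $K$, the output dimension, and the geometric means of the fitted gating probabilities. Nothing is assumed about initialization, separation, covariance matrices, or input dimension. For arbitrarily sharp gates and nongaussian experts, a small overlap no longer implies correctness, but a small rate still forces a balanced fit to recover the true labels. This also holds for finite samples. Finally, two examples show the limits of such a certificate.

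## 1 Introduction

The mixture of experts (ME) of Jacobs, Jordan, Nowlan, and Hinton (1991) describes an input-output relation by several simple regressions and a gating network that chooses among them. Its standard learning method is the expectation-maximization (EM) algorithm (Dempster, Laird, & Rubin, 1977; Jordan & Jacobs, 1994; Jordan & Xu, 1995). The gate is updated in an inner loop, either by iteratively reweighted least squares (IRLS) or by Newton steps (Chen, Xu, & Chi, 1999).

The speed of EM has long been explained by the overlap of the components (Xu & Jordan, 1996; Ma, Xu, & Jordan, 2000). For ME, Yang and Ma (2011) showed that the rate of EM with a Newton inner loop at the true parameter $\Theta^*$ is $o(e^{0.5-\varepsilon}(\Theta^*))$ as the overlap $e(\Theta^*)$ tends to zero. They assumed bounded inputs and three conditions: the gates are bounded below, the covariance eigenvalues are comparable, and the distances between experts are comparable.

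Other guarantees for convergence to $\Theta^*$ require a start near it (Ma & Fu, 2005; Balakrishnan, Wainwright, & Yu, 2017; Kwon & Caramanis, 2020; Fruytier, Mokhtari, & Sanghavi, 2024). Recent global results concern overparameterized gradient EM with known covariances and well-separated true components (Zhou, Xu, Fazel, & Du, 2025; Candocia, Varma, & Davenport, 2026). All of these hypotheses refer to the unknown truth. Since mixture likelihoods can have bad local maxima (Jin, Zhang, Balakrishnan, Wainwright, & Jordan, 2016), a user needs the reverse implication: if EM has converged quickly, is its answer right?

The idea that it should be is due to Windham and Cutler (1992), who proposed the EM rate as a criterion for validating a mixture analysis. Gallegos and Ritter (2018) similarly select local maxima by their separation. We know of no theorem showing that such criteria exclude every wrong fixed point. The closest rigorous work is that of Chen, Song, Xi, and Zhang (2024). For equally weighted, separated gaussians with a known spherical covariance, they showed that local maxima consist of groups in which one fitted component covers several true ones or several fitted components share a true one. Our counting of components follows that picture. Checks of a different kind use the information identity (Gan & Jiang, 1999) or convex relaxations of clustering objectives (Meilă, 2018).

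In this letter, we prove the reverse implication for ME, including gaussian mixtures with arbitrary covariances. Theorem 1 states that a sufficiently fast fixed point equals $\Theta^*$, with none of the three conditions imposed on the truth. Theorem 2 treats a difficulty specific to ME: a sharp gate can cut a true expert in two while creating almost no overlap. We show that the convergence rate detects such a cut however sharp it is. Theorem 3 extends this to finite samples.

Section 2 describes the algorithm and its rate at an arbitrary fixed point. Section 3 gives definitions and five lemmas, from which section 4 derives the theorems. Section 5 presents two examples, and section 6 concludes.

## 2 The EM Algorithm and Its Convergence Rate at a Fixed Point

For $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $K\ge2$, the fitted model is

$$P(y|x,\Theta)=\sum_{j=1}^K g_j(x)\phi_j(y|x),\qquad g_j=\frac{\exp s_j}{\sum_i\exp s_i},\tag{2.1}$$

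where $\phi_j(\cdot|x)$ is the $\mathcal N(f_j(x),\Sigma_j)$ density, $s_j$ and $f_j$ are affine, $s_K=0$, and $\Sigma_j$ is positive definite. The case $n=0$ is a gaussian mixture. Parameters that differ by a relabeling of the experts are identified. We write

$$h_j=\frac{g_j\phi_j}{\sum_i g_i\phi_i},\qquad \xi_j=\Sigma_j^{-1/2}(y-f_j(x)),\qquad \pi_j=E h_j .$$

Here $E$ and $P$ refer to the distribution of the data, and $\|\cdot\|_p$ denotes the corresponding $L^p$ norm.

The large-sample EM algorithm maps $\Theta$ to the maximizer of $Q(\Theta'|\Theta)=E\sum_jh_j\ln(g_j'\phi_j')$. Thus $\Theta$ is a fixed point exactly when, for every $j$ and all affine $\alpha$ and $v$,

$$E[(h_j-g_j)\alpha(x)]=0,\tag{2.2}$$

$$E[h_j\,\xi_j^Tv(x)]=0,\qquad E[h_j(\xi_j\xi_j^T-I)]=0.\tag{2.3}$$

At a fixed point, the Jacobian of the EM map is $I_c^{-1}I_{\rm mis}$ (Dempster et al., 1977). Here $I_c$ is the negative Hessian of $Q(\cdot|\Theta)$ at $\Theta$, and $I_{\rm mis}$ is the expected covariance of $\nabla\ln(g_j\phi_j)$ when $j$ is drawn from $h$. A single Newton step in the inner loop gives the same Jacobian. The *asymptotic convergence rate* is its spectral radius,

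$$r(\Theta)=\max_{a\ne0}\frac{a^TI_{\rm mis}a}{a^TI_ca}.$$

For a set $S$ of experts, put $g_S=\sum_{j\in S}g_j$ and $h_S=\sum_{j\in S}h_j$. The direction $a$ that adds the same constant to each $s_j$, $j\in S$, gives

$$E[h_S(1-h_S)]\le r(\Theta)\,E[g_S(1-g_S)].\tag{2.4}$$

For the algorithm on a sample of size $N>n$, the same formulas hold with sample means. We mark sample quantities with a hat.

## 3 Definitions and Lemmas

**Definition 1.** *The overlap of $\Theta$ is $e(\Theta)=\max_jE[h_j(1-h_j)]$. Its balance is measured by*

$$\omega(\Theta)=\min_j\exp(E\ln g_j),\qquad \kappa(\Theta)=\min_jEg_j,\qquad \beta(\Theta)=\min_{i,j}\Big(\frac{\det\Sigma_i}{\det\Sigma_j}\Big)^{1/2}.$$

*We put $M=2m/\omega(\Theta)$ and let $B_{ij}$ be the standard deviation of $s_i(x)-s_j(x)$.*

At $\Theta^*$, this overlap is that of Yang and Ma (2011). All the quantities are computed from the fit and the data. For a gaussian mixture, $\omega=\kappa$ is the smallest fitted weight.

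At a fixed point, equations 2.2 and 2.4 and Jensen's inequality give $e(\Theta)\le r(\Theta)/4$, $\omega\le\kappa\le\pi_j$, and $K\le1/\kappa\le M/2$. In particular $M\ge4$, so absolute factors can be absorbed into powers of $M$. Since $s_i-s_j=\ln g_i-\ln g_j$, we also have

$$\|s_i-s_j\|_1\le2\ln(1/\omega),\qquad -\ln g_j\le\ln K+\max_i|s_i-s_j|.\tag{3.1}$$

**Definition 2.** *The data form a log-concave mixture with $K_*$ components if $x$ has a log-concave density and there is a label $z^*\in\{1,\dots,K_*\}$ such that the law $P_k$ of $(x,y)$ given $z^*=k$ has a log-concave density for each $k$.*

Softmax probabilities are log-concave, so every ME model with a log-concave input density qualifies. So do models with hierarchical softmax gates, hard partitions into convex cells, or log-concave noise.

We write $\pi_k^*=P(z^*=k)$, use $E_k$ for expectation under $P_k$, and mark other true quantities with a star. The *fitted label* $z$ is drawn from $h(x,y)$, independently of $z^*$ given $(x,y)$.

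We use three known facts about a log-concave random vector $w$.

**F1.** Affine maps and conditioning on convex sets preserve log-concavity. An isotropic log-concave density on $\mathbb R^d$ is bounded by a constant depending only on $d$, and by 1 if $d=1$ (Lovász & Vempala, 2007).

**F2.** If $A$ is an affine vector function of $w$, $b>0$, and $t\ge1$, then $P(|A|>tb)\le P(|A|>b)^{(t+1)/2}$ (Lovász & Simonovits, 1993; Fradelizi, 2009). Integrating this bound gives

$$\|A\|_p\le C_p\|A\|_1,\qquad P(|A|\le b)\le Cb/\|A\|_2.\tag{3.2}$$

**F3.** For smooth bounded $F$, we have $E|F-EF|\le C\|w\|_2E|\nabla F|$ with $C$ absolute (Kannan, Lovász, & Simonovits, 1995; Bobkov, 1999). If $0\le F\le1$, then $\operatorname{Var}F\le E|F-EF|$, and therefore

$$(EF)(1-EF)\le E[F(1-F)]+C\|w\|_2E|\nabla F|.\tag{3.3}$$

**Lemma 1.** *Let $\psi_j=|\xi_j|^2/2-\ln g_j$. For all $j$ and $k$,*

$$\beta(\Theta)\exp(-\psi_j)\le h_j\le(\det\Sigma_k/\det\Sigma_j)^{1/2}\exp(\psi_k-\psi_j).$$

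*At a fixed point, $E[h_j|\xi_j|^2]=m\pi_j$ and $E[-\ln g_z]\le\ln K$. Hence $E\min_j\psi_j\le m/2+\ln K$.*

**Proof.** We have $g_j\phi_j=c_j\exp(-\psi_j)$ with $c_j=\det(2\pi\Sigma_j)^{-1/2}$. The two bounds follow from $g_k\phi_k\le\sum_ig_i\phi_i\le\max_ic_i$. The moment identity is the trace of equation 2.3. By equation 2.2, $E\sum_jh_js_j=E\sum_jg_js_j$. Thus $E[-\ln g_z]=E[-\sum_jg_j\ln g_j]\le\ln K$. ∎

The next lemma shows that a fixed point with small overlap has nearly correct labels.

**Lemma 2.** *For each $q\ge2$ there is a constant $C_q$ with the following property. Let the data form a log-concave mixture with $K_*\le K$, and let $\Theta$ be a fixed point satisfying either*

$$\text{(a)}\ \ e(\Theta)\le M^{-C_q7^K}\qquad\text{or}\qquad\text{(b)}\ \ e(\Theta)\le\exp\{-C_q\,m\ln^2(M/\beta(\Theta))\}.$$

*Then $K_*=K$ and, after relabeling, $P(z\ne z^*)\le M^{-q}$.*

**Proof.** In this proof, $C$ depends only on $q$.

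(a) Put $\tau=M^{-q-1}$ and fix $k$ with $\pi_k^*\ge\tau$. Let $p_j=P_k(z=j)$, numbered so that $p_1\ge\dots\ge p_K$, and put $p_{K+1}=0$. We claim that $p_2<\tau$. Suppose otherwise.

By lemma 1, $E_k[h_j|\xi_j|^2]\le m/\tau$. Markov's inequality then gives $P_k(|\xi_j|^2\le2m/(\tau p_j))\ge p_j/2$. By equations 3.1 and 3.2,

$$\|\xi_j\|_{L^2(P_k)}\le M^Cp_j^{-3/2},\qquad\|s_j\|_{L^2(P_k)}\le M^C.$$

All $s_j$ and $\xi_j$ are functions of one affine image $w$ of $(x,y)$ that is isotropic under $P_k$ and has dimension at most $K(m+1)$. In these coordinates, the derivative of an affine function is bounded by its $L^2(P_k)$ norm. Hence $\ell_j=s_j+\ln\phi_j$ satisfies $\|\nabla\ell_j\|_{L^2(P_k)}\le M^Cp_j^{-3}$.

For $2\le l\le K$, let $F=h_1/(h_1+\dots+h_l)$. Then

$$E_kF\ge p_1,\qquad1-E_kF\ge p_2,\qquad|\nabla F|\le2F(1-F)\max_{j\le l}|\nabla\ell_j|.$$

Moreover, $0\le F-h_1\le\sum_{j>l}h_j$, so $E_k[F(1-F)]\le e(\Theta)/\tau+Kp_{l+1}$. Equation 3.3 and the Cauchy-Schwarz inequality yield

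$$\tau^2\le M^Cp_l^{-3}\,(e(\Theta)+p_{l+1})^{1/2}.$$

Thus $e(\Theta)+p_{l+1}\ge2tp_l^6$ for some $t=M^{-C}\le\tau$. For large $C_q$, we have $e(\Theta)\le t^{7^{K-1}}$. Induction now gives $p_l\ge t^{7^{l-2}}$ for $2\le l\le K+1$, which contradicts $p_{K+1}=0$.

Let $\chi(k)$ be the most probable fitted label under $P_k$. The components with $\pi^*_k<\tau$ have total mass at most $K\tau$. The claim therefore gives $P(z\ne\chi(z^*))\le2K\tau\le M^{-q}$. Every $\pi_j$ exceeds $M^{-q}$, so $\chi$ is onto. Since $K_*\le K$, it is a bijection.

(b) Put $\Lambda=\ln(M/\beta)$ and $t=32(q+6)\Lambda$, and fix $j$. By equation 3.1, $P(|s_i-s_j|>16\Lambda)\le1/8$. By F2, $P(-\ln g_j>17\Lambda t)\le K\exp(-t)$. The lower bound in lemma 1 then shows, for large $C_q$, that

$$P(z\ne j,\ |\xi_j|\le t\sqrt{2m})\le K\exp(-t)+\beta^{-1}\exp(mt^2+17\Lambda t)\,e(\Theta)\le M^{-q-5}.\tag{3.4}$$

Let $a_k=P_k(|\xi_j|\le\sqrt{2m})$ and $b_k=P_k(|\xi_j|\le31\sqrt{2m})$. Lemma 1 and Markov's inequality give $\sum_k\pi_k^*a_k\ge\pi_j/2$, while equation 3.4 gives $\sum_k\pi_k^*b_k\le2\pi_j$.

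If $a_k\le1/16$, then F2 gives $b_k\ge1-\exp(-16a_k)\ge10a_k$. Such indices contribute at most $\pi_j/5$ to the first sum. Hence some $k=k(j)$ has $a_k>1/16$ and $\pi_k^*\ge0.3\pi_j/K\ge M^{-2}$. For this $k$, F2 and equation 3.4 give

$$P_k(z\ne j)\le\exp(-t/32)+M^{-q-3}\le M^{-q}<1/2.$$

So $j\mapsto k(j)$ is injective, hence bijective, and the result follows. ∎

We next show that nearly correct labels force exactly correct parameters.

**Lemma 3.** *There is an absolute constant $q\ge2$ with the following property. Let the data come from an ME model $\Theta^*$ with $K$ experts and a log-concave input density. If $\Theta$ is a fixed point and $\varepsilon=P(z\ne z^*)\le M^{-q}$, then $\Theta=\Theta^*$.*

**Proof.** The constants $c$ and $C$ below are absolute and do not depend on $q$, which is chosen last. Number the experts so that $\det\Sigma_1\ge\dots\ge\det\Sigma_K$, normalize $s_K=s_K^*=0$, and put

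$$v_j=\Sigma_j^{-1/2}(f_j^*-f_j),\qquad D_j=\Sigma_j^{-1/2}\Sigma_j^*\Sigma_j^{-1/2}-I,\qquad\alpha_j=s_j-s_j^*,$$

$$\Delta_j=\big\|(h_j-h_j^*)(1+|\xi_j|^2)\big\|_2,\qquad\Delta=\max_j\Delta_j.$$

Since $\varepsilon\le\omega/4$, we have $\pi_j^*\ge\omega/2$ and

$$P_j(|\xi_j|^2\le2m)\ge\frac{\pi_j/2-\varepsilon}{\pi_j+\varepsilon}\ge\frac15.$$

Equations 3.1 and 3.2 therefore give

$$E\psi_{z^*}^8\le M^C.\tag{3.5}$$

*Step 1: The experts.* Under $P_j$ and given $x$, the vector $\xi_j$ is $\mathcal N(v_j,I+D_j)$. Subtracting equation 2.3, we get

$$E[g_j^*|v_j|^2]=E[(h_j^*-h_j)\xi_j^Tv_j]\le\Delta_j\|v_j\|_2,$$

$$\pi_j^*D_j+E[g_j^*v_jv_j^T]=E[(h_j^*-h_j)(\xi_j\xi_j^T-I)].$$

By equation 3.2, $P(|v_j|<c\omega\|v_j\|_2)\le\omega/4$, so $E[g_j^*|v_j|^2]\ge M^{-C}\|v_j\|_2^2$. The right side of the second identity has Frobenius norm at most $\sqrt m\,\Delta_j$. Hence, whenever $\Delta_j\le1$,

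$$\|v_j\|_2+\|D_j\|_F\le M^C\Delta_j.\tag{3.6}$$

*Step 2: The posteriors.* Let $a_j=\alpha_j+\ln(\phi_j/\phi_j^*)$. We have

$$h_j-h_j^*=\sum_{l\ne j}(h_jh_l^*-h_lh_j^*),\qquad\frac{h_jh_l^*}{h_lh_j^*}=\exp(a_j-a_l).$$

Let $\mathcal E_j$ be the event that exactly one of $z$ and $z^*$ equals $j$. Since $|u-u'|\le(u+u')\min(1,|\ln(u/u')|)$ for $u,u'>0$,

$$|h_j-h_j^*|\le E\big[1_{\mathcal E_j}\min(1,|a_z-a_{z^*}|)\ \big|\ x,y\big].$$

Jensen's and Hölder's inequalities give

$$\Delta_j\le\varepsilon^{1/8}\,Y_j\,\min(1,\|a_z-a_{z^*}\|_4),\qquad Y_j^8=E[(h_j+h_j^*)(1+|\xi_j|^2)^8].\tag{3.7}$$

*Step 3: The moments.* We show by induction on $j$ that $Y_j\le M^C$ and $\|D_j\|_F\le1/2$. Fix any $k$ and let $\lambda=(\det\Sigma_k/\det\Sigma_j)^{1/2}$.

Where $|\xi_j|^2\ge4\ln\lambda$, lemma 1 gives $h_j\le\min(1,\exp(\psi_k-|\xi_j|^2/4))$. There we have $h_j|\xi_j|^{16}\le C(1+\psi_k^8)$.

The remaining region is empty unless $\lambda>1$. In that case $k<j$, so $\Sigma_k^*\succeq\Sigma_k/2$ by induction. Under $P_k$ and given $x$, some unit projection of $\xi_j$ is then gaussian with variance at least $\lambda^{2/m}/2$. Thus $P_k(|\xi_j|\le b)\le2b\lambda^{-1/m}$. The region contributes at most $2(4\ln\lambda)^{17/2}\lambda^{-1/m}\le Cm^9$ to $E_k[h_j|\xi_j|^{16}]$.

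Averaging over $k$ and using equation 3.5 gives $Y_j\le M^C$, with the same $C$ for all $j$. By equations 3.6 and 3.7, $\|D_j\|_F\le M^C\varepsilon^{1/8}\le1/2$ for large $q$. This completes the induction and shows that $\Delta\le M^C\varepsilon^{1/8}$.

*Step 4: The gate.* Let $\delta_0=\max_i\|\alpha_i\|_2$, attained at $j$. Equation 2.2 and $E[h_i^*|x]=g_i^*$ give

$$E\sum_i(g_i-g_i^*)\alpha_i=E\sum_i(h_i-h_i^*)\alpha_i\le K\Delta\delta_0.$$

Let $g^t$ be the softmax of $s-t\alpha$. Since $\alpha_K=0$,

$$\sum_i(g_i-g_i^*)\alpha_i=\int_0^1\operatorname{Var}_{g^t}(\alpha)\,dt\ge g_jg_K\alpha_j^2\int_0^1\exp(-4t\max_i|\alpha_i|)\,dt.$$

By Markov's inequality and equation 3.2, each of the four events

$$g_j\ge\omega^8,\qquad g_K\ge\omega^8,\qquad|\alpha_j|\ge c\delta_0,\qquad\max_i|\alpha_i|\le8K\delta_0$$

has probability at least $7/8$. Hence $M^{-C}\delta_0\min(\delta_0,1)\le K\Delta\delta_0$. Together with steps 1 and 3, this shows for large $q$ that

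$$\delta:=\delta_0+\max_j(\|v_j\|_2+\|D_j\|_F)\le M^C\Delta\le1/2.$$

*Step 5: Conclusion.* We have

$$2\ln(\phi_j/\phi_j^*)=\ln\det(I+D_j)+(\xi_j-v_j)^T(I+D_j)^{-1}(\xi_j-v_j)-|\xi_j|^2.$$

Since $\delta\le1/2$, it follows that

$$|a_j|\le|\alpha_j|+\delta(\sqrt m+|\xi_j|^2)+2|\xi_j||v_j|+|v_j|^2.$$

Step 3 and equation 3.2 give $\|a_z-a_{z^*}\|_4\le M^C\delta$. By step 4 and equation 3.7, $\delta\le M^C\varepsilon^{1/8}\delta$. For $q>8C$, this forces $\delta=0$. ∎

The last two lemmas deal with sharp gates. The first shows that the rate controls the overlap even after multiplication by the gate's slope.

**Lemma 4.** *If $x$ has a log-concave density and $\Theta$ is a fixed point, then $(1+B_{ij})E[h_ih_j]\le K^3r(\Theta)$ for $i\ne j$.*

**Proof.** We already know that $E[h_ih_j]\le r/4$, so assume $B_{ij}>0$. For $a\ne b$, we have $g_ag_b\le g_ag_b/(g_a+g_b)^2$, which is the logistic density evaluated at $s_a-s_b$. By F1, the density of $s_a-s_b$ is at most $1/B_{ab}$. Thus $E[g_ag_b]\le1/B_{ab}$.

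The $K$ numbers $B_{ia}$ include $0$ and $B_{ij}$. Between these two values they leave a gap of length at least $B_{ij}/K$. Let $S$ consist of the indices below the gap. Then $i\in S$ and $j\notin S$. By the triangle inequality, $B_{ab}\ge B_{ij}/K$ whenever $a\in S$ and $b\notin S$. Equation 2.4 gives

$$E[h_ih_j]\le r\sum_{a\in S,\,b\notin S}E[g_ag_b]\le\frac{K^3r}{4B_{ij}}.\qquad∎$$

**Lemma 5.** *Let the data form a log-concave mixture, and let $\varepsilon,\kappa,\beta\in(0,1]$. Let $\Theta$ be any parameter with $\kappa(\Theta)\ge\kappa$ and $\beta(\Theta)\ge\beta$. Suppose that $\eta,\zeta\ge0$ satisfy, for all $i\ne j$ and $L>0$,*

$$(1+B_{ij})E[h_ih_j]\le\eta,\qquad P(\min_j\psi_j>L)\le\frac{m+2\ln K}{L}+\zeta.$$

*Then some map $\chi$ from true to fitted labels satisfies $P(z\ne\chi(z^*))\le\varepsilon+C(\eta+\zeta)$, where $C$ depends only on $\varepsilon,m,K_*,\kappa,\beta$.*

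**Proof.** All constants in this proof depend only on these five quantities. Recall that $K\le1/\kappa$. Put $\tau=\varepsilon/(K_*+6)$. It suffices to find, for each $k$ with $\pi_k^*\ge\tau$, an index $i$ with $P_k(z\ne i)\le3\tau+C(\eta+\zeta)$.

Append independent gaussian coordinates to $x$ if necessary. Then all $s_j$ are functions of an affine image $u\in\mathbb R^K$ of $x$ that is isotropic under $P$, and $|\nabla_u(s_i-s_j)|=B_{ij}$. By F1, the density of $u$ under $P$ is bounded by a constant. So is its density $\nu$ under $P_k$, because $P_k\le P/\tau$.

*Step 1: A gate cell that touches the core of $P_k$ has substantial $P_k$-mass.* Choose a ball $\mathcal B$ about the origin, of constant radius $R$, with $P_k(u\notin\mathcal B)\le\tau/2$ and $P(u\notin\mathcal B)\le\kappa/4$. The convex set

$$W=\{u\in\mathcal B:\ \nu(u)\ge\tau/(2\operatorname{vol}\mathcal B)\}$$

has $P_k$-mass at least $1-\tau$. Its volume is therefore bounded below, so it contains a ball of constant radius $\rho$. Shrink $W$ toward the center of that ball by the factor $1-\theta$, and call the result $U$. For a small constant $\theta$, we have $P_k(u\in U)\ge1-2\tau$. By convexity, $W$ contains the ball of radius $\theta\rho$ about each point of $U$.

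The cell $V_l=\{u:g_l\ge\kappa/2\}$ is convex and has $P$-mass at least $\kappa/2$. Hence $\operatorname{vol}(V_l\cap\mathcal B)$ is bounded below. Call $l$ *active* if $V_l$ contains a point $u_0\in U$. Shrinking $V_l\cap\mathcal B$ toward $u_0$ by the factor $\theta\rho/(2R)$ gives a subset of $V_l\cap W$. Thus there is a constant $\gamma>0$ with $P_k(u\in V_l)\ge\gamma$ for every active $l$.

*Step 2: Experts with bounded residuals cover the core.* We may assume $\zeta\le\tau\gamma/4$, since otherwise the conclusion is trivial. For a large constant $L$, we then have $P_k(\min_j\psi_j>L)\le\gamma/2$. So each active $l$ has an index $j(l)$ with

$$P_k(u\in V_l,\ \psi_{j(l)}\le L)\ge\gamma/(2K).$$

On this event, $|\xi_{j(l)}|\le\sqrt{2L}$ and $|s_{j(l)}-s_l|\le L+\ln(2/\kappa)$. By F2, there is a constant $L_1$ such that the convex set

$$\Omega=\{u\in U;\ \ |\xi_{j(l)}|\le L_1\text{ and }|s_{j(l)}-s_l|\le L_1\text{ for all active }l\}$$

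satisfies $P_k(\Omega)\ge1-3\tau\ge1/2$.

Let $J=\{j(l):l\text{ active}\}$, and let $\bar g_i=g_i/g_J$ for $i\in J$. At any point of $\Omega$, the largest gate is at least $1/K\ge\kappa$, so its index is active. Hence $g_J\ge\exp(-L_1)/K$ there. Lemma 1 now gives a constant $c>0$ such that

$$h_i\ge c\,\bar g_i\quad\text{everywhere on }\Omega,\text{ for all }i\in J.\tag{3.8}$$

This bound holds even inside the thin layers where a sharp gate switches.

*Step 3: Isoperimetry.* Let $E'$ denote expectation under $P_k(\cdot|\Omega)$. This law is log-concave and is bounded by $2P/\tau$. Choose $i\in J$ with $E'\bar g_i\ge1/K$. We have $\nabla\bar g_i=\sum_{j\in J}\bar g_i\bar g_j\nabla(s_i-s_j)$. Applying equation 3.3 to $u$ and then using equation 3.8, we get

$$\frac{1-E'\bar g_i}{K}\le\sum_{j\in J\setminus\{i\}}(1+CRB_{ij})E'[\bar g_i\bar g_j]\le C\eta.$$

On $\Omega$, we also have $1-h_i\le(1-\bar g_i)+c^{-1}h_i(1-h_i)$. Hence $E'(1-h_i)\le C\eta$, and $P_k(z\ne i)\le3\tau+C\eta$. ∎

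## 4 Main Theorems

Our first theorem identifies every sufficiently fast fixed point.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the data come from any ME model $\Theta^*$ with $K_*\le K$ experts and a log-concave input density. Let $\Theta$ be any fixed point of the large-sample EM algorithm with $K$ experts. If*

$$r(\Theta)\le\max\left\{\Big(\frac{\omega(\Theta)}{2m}\Big)^{C7^K},\ \exp\Big(-Cm\ln^2\frac{2m}{\omega(\Theta)\beta(\Theta)}\Big)\right\},\tag{4.1}$$

*then $K_*=K$ and $\Theta=\Theta^*$. In particular, $\Theta$ is a global maximizer of the expected log likelihood. The same holds with $e(\Theta)$ in place of $r(\Theta)$.*

**Proof.** Take $q$ from lemma 3 and $C=C_q$ from lemma 2. Since $e(\Theta)\le r(\Theta)$, lemma 2 gives $K_*=K$ and $P(z\ne z^*)\le M^{-q}$ after relabeling. Lemma 3 then gives $\Theta=\Theta^*$. ∎

**Remark 1.** Equation 4.1 can be evaluated without knowing $\Theta^*$, and its right side does not involve the input dimension. The true experts may cross, and their covariances may have any shapes and scales. The first threshold does not involve the fitted covariances either. The second avoids the factor $7^K$ and is quasi-polynomial in $K$ when $m$ is fixed and $1/(\omega\beta)$ is polynomial in $K$.

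When the fitted gate approaches a hard partition, $\omega(\Theta)$ tends to zero. Our second theorem is uniform in this limit and does not require the model to be correct.

**Theorem 2.** *Let the data form a log-concave mixture with $K_*$ components, and let $\varepsilon,\kappa,\beta\in(0,1]$. There is a constant $C$, depending only on $\varepsilon,m,K_*,\kappa,\beta$, such that every fixed point with $\kappa(\Theta)\ge\kappa$ and $\beta(\Theta)\ge\beta$ admits a map $\chi$ from true to fitted labels with*

$$P(z\ne\chi(z^*))\le\varepsilon+C\,r(\Theta).\tag{4.2}$$

*If the right side is less than $\kappa$, then $K\le K_*$. If also $K_*\le K$, then $\chi$ is a bijection.*

**Proof.** By lemmas 1 and 4, lemma 5 applies with $\eta=K^3r(\Theta)$ and $\zeta=0$. Every fitted label has probability at least $\kappa$, so $\chi$ is onto when the error is less than $\kappa$. ∎

When the true gates are bounded below, we recover exactness with no restriction on the slopes of the fitted gate.

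**Corollary 1.** *Let the data be as in theorem 1, with $g_k^*(x)\ge\omega_*>0$ almost surely for all $k$. For $\kappa,\beta\in(0,1]$, there is $r_0=r_0(m,\omega_*,\kappa,\beta)>0$ such that every fixed point $\Theta\ne\Theta^*$ with $\kappa(\Theta)\ge\kappa$ and $\beta(\Theta)\ge\beta$ has $r(\Theta)>r_0$.*

**Proof.** Note that $K_*\le K\le1/\kappa$. Fix $0<\varepsilon_0<\min(\kappa,\omega_*/8)$. By theorem 2, if $r(\Theta)$ is small enough, then $K_*=K$ and $P(z\ne z^*)\le\varepsilon_0$ after relabeling. With $L=8\ln K/\omega_*$, lemma 1 gives

$$\omega_*P(-\ln g_j>L)\le P(z^*=j,\ -\ln g_j>L)\le\varepsilon_0+\frac{\ln K}{L}\le\frac{\omega_*}{4}.$$

Thus $P(|s_i-s_j|\le L)\ge1/2$ for all $i,j$. By equations 3.1 and 3.2, $\omega(\Theta)\ge\omega_1$ for some $\omega_1>0$ depending only on $\kappa$ and $\omega_*$. If we also take $\varepsilon_0\le(\omega_1/2m)^q$, lemma 3 gives $\Theta=\Theta^*$. ∎

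**Remark 2.** Consider the limit $e(\Theta^*)\to0$ under the hypotheses of Yang and Ma (2011), with a log-concave input density. Their corollary 1 gives $r(\Theta^*)\to0$. Our corollary keeps the rates of all other balanced fixed points above one positive constant. Among balanced fixed points, EM is therefore asymptotically superlinear if and only if its limit is the true solution.

We now turn to finite samples. Let $\hat B$ be the largest sample standard deviation of the differences $s_i-s_j$.

**Theorem 3.** *In the setting of theorem 2, draw $N>n$ independent observations, and let $0<\delta<1$. With probability at least $1-\delta$, every fixed point of the sample EM algorithm with $\hat\kappa(\Theta)\ge\kappa$ and $\beta(\Theta)\ge\beta$ admits a map $\chi$ such that, on a new observation,*

$$P(z\ne\chi(z^*))\le\varepsilon+C\left(\hat r(\Theta)+(1+\hat B)\sqrt{\frac{n+\ln(2/\delta)}{N}}\right).\tag{4.3}$$

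*Again, $C$ depends only on $\varepsilon,m,K_*,\kappa,\beta$.*

**Proof.** Consider the sets $\{|A_1|^2-|A_2|^2+a>0\}$, where $A_1,A_2$ are affine maps of $(x,y)$ into $\mathbb R^m$ and $a$ is an affine scalar. Let $\mathcal C$ consist of the Boolean combinations of at most $2\kappa^{-2}$ such sets. Its members are defined by boundedly many polynomial inequalities of bounded degree in at most $C(n+1)$ parameters. Its VC dimension is therefore at most $C(n+1)$ (Goldberg & Jerrum, 1995). By the VC inequality (Boucheron, Bousquet, & Lugosi, 2005), with probability at least $1-\delta$,

$$\sup_{A\in\mathcal C}|\hat P(A)-P(A)|\le\zeta:=C\sqrt{(n+\ln(2/\delta))/N}.$$

A softmax probability is the probability that one score is the largest after independent Gumbel noises are added. Thus $g_j$, $g_ig_j$, and $h_ih_j$ are averages of indicators of sets in $\mathcal C$. Their sample means are consequently within $\zeta$ of their expectations, for all $\Theta$ with $K\le1/\kappa$.

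We may assume $\zeta\le\kappa/4$ and $\hat r\le1$. Then $\kappa(\Theta)\ge\kappa/2$. The proof of lemma 4, with the sample form of equation 2.4, gives

$$(1+B_{ij})E[h_ih_j]\le K^3\big(\hat r+(1+B_{ij})\zeta\big).$$

If $B_{ij}>0$, then by F1, $s_i-s_j$ falls in any interval of length $B_{ij}/2$ with probability at most $1/2$. The sample frequency is at most $3/4$, so $B_{ij}\le8\hat B$.

Finally, let $\psi_j'=|\xi_j|^2/2+\max_l(s_l-s_j)$. Then $\psi_j'\le\psi_j\le\psi_j'+\ln K$, and the sets $\{\min_j\psi_j'>L/2\}$ belong to $\mathcal C$. For $L\ge2\ln K$, the sample form of lemma 1 gives

$$P(\min_j\psi_j>L)\le\hat P(\min_j\psi_j'>L/2)+\zeta\le\frac{m+2\ln K}{L}+\zeta.$$

For smaller $L$, the last expression exceeds 1. Lemma 5 now gives equation 4.3. ∎

The sample likelihood is unbounded and has spurious local maxima (Day, 1969), so its roots cannot simply be ranked by their values. Speed gives a rule for choosing among them that needs no covariance constraint.

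**Corollary 2.** *Let the data and $C$ be as in theorem 1, and fix $\omega\in(0,1)$. Almost surely, every sequence of sample fixed points $\Theta_N$ with $N\to\infty$, $\hat\omega(\Theta_N)\ge\omega$, and $\hat r(\Theta_N)\le(\omega/2m)^{C7^K}$ converges to $\Theta^*$. If $K_*<K$, there is no such sequence.*

**Proof.** By equation 3.1 and lemma 1, the sets $\{|s_j|\le4\ln(1/\omega)\}$ and $\{|\xi_j|^2\le2m\}$ have sample mass at least $\omega/2$. They belong to a VC class. For large $N$, each therefore has $P_k$-mass at least $\omega/4$ for some $k$. By equation 3.2, the coefficients of $s_j$ and $\xi_j$ stay bounded.

Least squares also gives $\hat\pi_j\Sigma_j\preceq\hat E[yy^T]$. Thus $\Theta_N$ eventually stays in a compact set of parameters. By the uniform law of large numbers, each limit point is a large-sample fixed point with $\omega(\Theta)\ge\omega$ and $e(\Theta)\le(\omega/2m)^{C7^K}$. Theorem 1 identifies it as $\Theta^*$. ∎

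## 5 Analytical Examples

**Example 1: Overlap cannot replace speed in theorem 2.** Let $x\sim\mathcal N(0,1)$. Let $y$ be independent of $x$ with law $\frac12\mathcal N(d,1)+\frac12\mathcal N(-d,1)$, where $d>0$. Fit two identical experts $\mathcal N(0,1+d^2)$ with $s_1=Bx$, $B>0$.

Then $h=g$, and equations 2.2 and 2.3 hold by independence. This fixed point has $\kappa=1/2$, $\beta=1$, and $e(\Theta)\le1/B$. Its overlap tends to zero as $B$ grows, although $z$ is independent of $z^*$. The rate exposes the error, since equation 2.4 gives $r(\Theta)\ge1$.

**Example 2: The threshold in theorem 1 must depend on $\omega$.** Take $n=0$, $m=1$, and $K=K_*=3$. For large $T$ and small $\sigma$, put $w=\sigma^{-1}\exp(-T^2/2\sigma^2)$, and let the true law be

$$\tfrac{1-w}{2}\mathcal N(\sigma,\sigma^4)+\tfrac{1-w}{2}\mathcal N(-\sigma,\sigma^4)+w\,\mathcal N(0,1).$$

Consider fits with a middle component $\mathcal N(0,b^2\sigma^2)$ and two outer components $\mathcal N(\pm(T+\mu/T),v/T^2)$. Each outer component has weight $aw\bar\Phi(T)$, where $\bar\Phi$ is the standard normal tail. Let $a,\mu,v\in[1/2,2]$ and $|b-1|\le T^{-3}$. By symmetry, EM acts as a continuous map on $(a,\mu,v,b)$.

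Fix $T$ and let $\sigma\to0$. Uniformly on this box, the log odds of an outer component against the middle one equal

$$\frac{y^2/b^2-T^2}{2\sigma^2}+O(1+y^2).$$

The odds are also $O(w\sigma\exp(y^2/2b^2\sigma^2))$. Hence the two narrow true components contribute only $O(w\sigma)$ to the unnormalized outer moments of order up to four, and the updated $b$ tends to 1. In the limit, the outer components receive the part of $w\mathcal N(0,1)$ on $|y|>bT$. They divide it according to the sign of $y$, with posterior error at most $\exp(-bT^4)$.

As $T\to\infty$, the law of $T(y-T)$ on the right tail tends to the standard exponential law, together with its moments. So the updated $(a,\mu,v)$ tends to $(1,1,1)$. For large $T$ and then small $\sigma$, EM maps the box into itself. Brouwer's theorem gives a fixed point $\Theta$ in the box.

At this fixed point, a parameter direction has scores $u_j=c_{j0}+c_{j1}\xi_j+c_{j2}(\xi_j^2-1)$. Its complete information is $\sum_j\pi_j(c_{j0}^2+c_{j1}^2+2c_{j2}^2)$, and its missing information is at most $2\sum_jE[h_j(1-h_j)u_j^2]$. Thus

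$$r(\Theta)\le C\max_j\pi_j^{-1}E[h_j(1-h_j)(1+\xi_j^4)].$$

The middle term is $O(w\sigma^{-4})$. By the estimates above and dominated convergence, the outer terms vanish as $\sigma\to0$ and then $T\to\infty$. We obtain strict local maxima with arbitrarily small rates that merge two true components and split the third. Their outer weights tend to zero, as theorem 1 requires.

## 6 Conclusion

We have shown that the convergence rate of the EM algorithm for ME carries global information. If the number of experts is not underestimated, a sufficiently fast fixed point is the true solution, and the threshold is determined by the fit. For balanced fits with arbitrarily sharp gates, the rate still bounds the labeling error, under misspecification and in finite samples, while the overlap does not.

Our constants are conservative and are not proposed as numerical cutoffs. Two questions remain open: the best threshold in theorem 1, and whether exact recovery holds uniformly when both the true and the fitted gates become sharp.
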